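# Weighted Graph Clustering under Arbitrary Uncertainties: Recovering Random Clusters on Every Well-Connected Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of $r$ clusters from noisy same-cluster observations, where each pair of nodes has its own known error probability. Chen, Lim and Xu treated error probabilities drawn i.i.d. from one distribution. We let them form an arbitrary matrix, which includes every measurement graph, and assume that the cluster labels are i.i.d.

We introduce a mixed vertex and edge connectivity of this matrix. For uniform labels, it determines the number of exactly recoverable clusters up to a factor $O(\log^4 n)$. Our main result is that a single weighted semidefinite program recovers the clusters once this connectivity, taken at scale $r$, exceeds $r^2$, up to polylogarithmic factors in both. No expansion is needed. The weights and offsets are computed in polynomial time from the error probabilities alone. In contrast, maximum likelihood weights can fail at polynomially large connectivity.

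When all error probabilities are at least $1/4$, the labels are uniform and $r\gtrsim\log n$, we also show that no weighting works if every node has information $o(r^2/\log n)$. As a consequence of the main result, $r$ uniform clusters can be recovered efficiently under constant noise on every graph with vertex connectivity at least $r^3\,\mathrm{polylog}\,n$.

## 1. Introduction

In many clustering problems, some pairwise observations are known to be more reliable than others. Chen, Lim and Xu (2014) model this by giving each pair $(i,j)$ a known error probability $P_{ij}$, and they solve a convex program in which reliable pairs receive larger weights. For i.i.d. $P_{ij}$, they prove that truncated maximum likelihood weights recover clusters of size at least $K$ when
$$\mathbb E(1-2P_{ij})^2\gtrsim \frac{n\log n}{K^2}.$$
They match this up to a logarithm for two clusters.

The i.i.d. assumption spreads information evenly over the graph. Actual measurements may be local, concentrated on a few nodes, or joined through bottlenecks. This raises two questions. Which matrices $P$ carry enough information for clustering? Can a choice of weights still make the convex program work?

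With three or more clusters, a new difficulty appears. A "different" answer no longer determines one label from the other, and edge connectivity stops being the right measure. Consider two large cliques that share one node, observed without noise. Every cut has about $n/2$ edges or more. Yet two labels not used by the shared node can be exchanged in one clique without changing any observation.

We address both questions for arbitrary $P$ and random labels, using a quantity $\kappa_s(P)$ that measures the information across a cut after fewer than $s$ nodes are deleted. For $r$ uniform labels, and ignoring logarithmic factors in both $s$ and $\kappa_s$, the results are as follows.

- **Efficient recovery.** If $\kappa_r\gtrsim r^2$, one weighted semidefinite program recovers the clusters (Theorem 1).
- **The statistical limit.** Recovery is possible if $\kappa_r\gtrsim r$ and impossible if $\kappa_r\ll r$ (Theorems 2 and 3).
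- **Limits of weighting.** If all $P_{ij}\ge1/4$ and every node has information well below $r^2$, no weights make the program succeed (Theorem 4). Maximum likelihood weights can fail far above this level (Proposition 1).

### 1.1. Related Work

For two clusters, Abbe et al. (2014) analyze semidefinite programming on expanding measurement graphs, and Globerson et al. (2014) study approximate recovery on grids and other graphs. Guruswami et al. (2023) combine expander decomposition with semidefinite programming for noisy binary parities on arbitrary graphs, and we use the same combination. Chen, Suh and Goldsmith (2016) give information-theoretic conditions, in terms of edge cuts, for noisy group differences. Same-cluster observations with $r\ge3$ are not group differences, as the example above shows.

For many clusters, Chen and Xu (2016) study the homogeneous model. They identify a gap of order $r$ between the statistical limit and known efficient methods, and conjecture that it is inherent. Luo and Gao (2024) give low-degree evidence for this. Chen and Xu, and Hajek et al. (2016), prove that convex programs with fixed weights fail in this gap. Makarychev et al. (2015) study noisy correlation clustering on arbitrary graphs, and recover the planted clusters approximately under additional expansion assumptions.

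The closest combinatorial result is due to Censor-Hillel et al. (2017). They show that keeping each node of a $k$-connected graph with probability $p\gtrsim\sqrt{\log n/k}$ leaves an $\Omega(kp^2)$-connected graph. This handles noiseless observations on such graphs, and it would give the statistical part of our Corollary 2 with fewer logarithms. It does not provide an efficient algorithm under noise.

We know of no earlier polynomial-time guarantee of exact recovery from noisy same-cluster observations that covers $r\ge3$ on all highly connected graphs. On homogeneous designs, earlier results have better logarithmic factors than ours.

## 2. Problem Setup

Let $V=\{1,\dots,n\}$. The labels $\sigma_i$ are i.i.d. from a distribution $\pi$ on $\{1,\dots,r\}$, where $r\ge2$. Let $\rho$ be an integer with $\pi_a\ge1/\rho$ for all $a$. Thus $n/\rho$ plays the role of the minimum cluster size, and we may take $\rho=r$ for uniform labels. The cluster matrix is $Y^*_{ij}=\mathbf 1\{\sigma_i=\sigma_j\}$.

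The *design* is a fixed symmetric matrix $P$ with entries in $[0,1/2]$, taken to be rational in statements about running time. Independently for each pair $i<j$, the observation $A_{ij}=A_{ji}$ equals $Y^*_{ij}$ with probability $1-P_{ij}$, and $1-Y^*_{ij}$ otherwise. An unmeasured pair has $P_{ij}=1/2$. The goal is to recover $Y^*$ from $(A,P)$.

Put $\delta_{ij}=1-2P_{ij}$ and $w_{ij}=\delta_{ij}^2$, with $w_{ii}=0$. Write $w(I,J)=\sum_{i\in I,j\in J}w_{ij}$. For an integer $s\ge1$, define
$$\kappa_s=\kappa_s(P):=\min\frac{w(I,J)}{\min\{|I|,\,|J|,\,s-|S|\}},\tag{1}$$
where the minimum is over partitions $V=I\sqcup S\sqcup J$ with $I,J\neq\emptyset$ and $|S|<s$. This quantity is nonincreasing in $s$. It is at most the smallest row sum of $w$, so $\kappa_s<n$.

We write $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. The symbols $C,c_0,c_0',c_1,\dots$ denote universal constants.

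## 3. Algorithm

Given weights $B_{ij}\ge0$ and offsets $C_{ij}$, set $W_{ij}=B_{ij}A_{ij}+C_{ij}$ and solve
$$\max_Y\ \langle W,Y\rangle\quad\text{s.t.}\quad Y\succeq0,\qquad Y_{ii}=1,\qquad Y_{ij}\ge0.\tag{2}$$
This is a semidefinite form of the program of Chen, Lim and Xu, except that their offsets are fixed at $C_{ij}=-B_{ij}/2$. Our contribution to the algorithm is the choice of $W$.

### 3.1. Construction of the Weights

For a given $\rho$, let
$$\ell=\lceil\log n\rceil,\qquad \gamma=(32\ell)^{-2},\qquad \gamma'=\gamma/1600,\qquad \tau=\gamma'/32,$$
$$m=c_0\rho\ell^3,\qquad s=96m\ell,\qquad \theta=c_0'\rho^2\ell^5.$$
Here $c_0$ is a large integer, and the integer $c_0'$ is large in terms of $c_0$. In particular $\theta\ge32s$. We abort if some row sum of $w$ is below $\theta$.

We maintain a partition of $V$ into *blocks*, each of size $1$ or at least $s$, starting from singletons. A block is a set on which earlier stages determine the clustering; it is not a cluster. Stage $t$ produces a set $U_t$, a partition of $U_t$ into *cells*, and a symmetric matrix $W^{(t)}$ supported on $U_t\times U_t$. We stop when $V$ is one block.

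**Attachment stage.** Suppose some block $M$ has $0<|V\setminus M|<s$. Pick $v\notin M$. The cells are $M$ and $\{v\}$, and $W^{(t)}_{uv}=\delta_{uv}(2A_{uv}-1)$ for $u\in M$. Add $v$ to $M$.

**Merging stage.** Otherwise, perform the following steps.

1. *Flows.* For each block $M$, put flow on arcs $u\to v$ with $u\in M$ and $v\notin M$. Each arc carries at most $w_{uv}$, and each node carries at most $\theta$ of this block's flow. The total must be $\theta$ if $|M|=1$, and $s\theta$ otherwise. Abort if no such flow exists.

2. *Orientation.* Divide $V$ into *tails* and *heads* so that arcs from tails to heads carry at least a quarter of all the flow. The method of conditional expectations finds such a division. Keep only these arcs, viewed as undirected edges with weights $\omega_{uv}$.

3. *Pruning.* Start with one *main cell* for each block, equal to that block. Call it *large* if the block has size at least $s$. Let $d_u$ be the current degree of $u$, and let $d(X)=\sum_{u\in X}d_u$. The *cell graph* is obtained by contracting each cell. Repeatedly apply the first available rule.
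   - **(R1)** Delete all edges at a cell of positive degree if it is a singleton block with $d<\theta/32$, a large cell with $d<m\theta$, or a hub with $d\le\theta$.
   - **(R2)** If a large cell $X$ contains $u$ with $d_u>d(X)/m$, make $\{u\}$ a separate cell, called a *hub*.
   - **(R3)** For each nontrivial component of the cell graph, Cheeger's algorithm either certifies that its normalized spectral gap is at least $\gamma$, or finds a cut of conductance at most $2\sqrt\gamma$. In the second case, delete the edges of that cut.

4. *Output.* Take a remaining component that has an edge, and discard all other edges. Return each hub outside this component to its main cell. Let $U_t$ be the union of the cells of the component, and let $D=\sum_ud_u$. Set
$$W^{(t)}_{uv}=Z_{uv}-\tau\frac{d_ud_v}{D},\qquad Z_{uv}=\omega_{uv}\frac{A_{uv}-P_{uv}}{\delta_{uv}},\tag{3}$$
with $Z_{uv}=0$ when $\omega_{uv}=0$. Merge all blocks whose main cells lie in the component.

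After the last stage $T$, put
$$W=\sum_{t=1}^Tn^{-10t}\,W^{(t)}.\tag{4}$$
No choice in the construction depends on $A$, so $W$ has the required form. To avoid knowing $\rho$, we use the largest $\rho\in\{2,\dots,n\}$ for which the construction does not abort, and set $W=0$ if there is none.

Rule (R3) is the expander decomposition of Kannan et al. (2004). The second term in (3) is a modularity penalty, as in Chen, Li and Xu (2018). The node capacities and rule (R2) deal with the difficulty described in the introduction: they prevent a large cell from communicating through a few nodes, which would reveal only a few of its labels.

## 4. Main Results

### 4.1. Recovery by the Weighted Program

**Theorem 1.** *The weights and offsets of Section 3.1 depend only on $P$ and are computable in polynomial time. Suppose the labels are i.i.d. with $\min_a\pi_a\ge1/\rho$, and*
$$\kappa_s(P)\ge c_2\,\rho^2\log^5n\quad\text{for some integer } s\ge c_1\rho\log^4n.\tag{5}$$
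*Then, with probability at least $1-n^{-10}$, every feasible $Y$ satisfies*
$$\langle W,Y^*-Y\rangle\ge n^{-10n}\|Y^*-Y\|_\infty.\tag{6}$$
*In particular, $Y^*$ is the unique optimum of (2) and can be found in polynomial time.*

The weights have exponential range but polynomial bit length. Since $B_{ij}\ge0$, correcting a wrong observation can only increase the left side of (6). The theorem therefore remains true when the $P_{ij}$ are only upper bounds on the error probabilities.

### 4.2. The Statistical Limit

Without the relaxation, a factor of $\rho$ can be saved, and simple local weights suffice.

**Theorem 2.** *Suppose the labels are i.i.d. with $\min_a\pi_a\ge1/\rho$, and $\kappa_s(P)\ge c_2\rho\log^4n$ for some integer $s\ge c_1\rho\log^4n$. Then, with probability at least $1-n^{-10}$, $Y^*$ is the unique maximizer of $\sum_{i<j}\delta_{ij}(2A_{ij}-1)Y_{ij}$ over all cluster matrices.*

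**Theorem 3.** *Suppose the labels are uniform, $2\le r\le n$, and $\kappa_{\lceil r/20\rceil}(P)\le r/100$. Then every estimator of $Y^*$ errs with probability at least $1/100$.*

Let $R(P)$ be the largest integer $s\ge1$ with $\kappa_s(P)\ge s$, or $0$ if there is none. Monotonicity of $\kappa_s$ turns the two theorems into a statement about this one number.

**Corollary 1.** *For every design and uniform labels with $2\le r\le n$, recovery with probability $1-n^{-10}$ is possible if $r\le R(P)/(C\log^4n)$. Every estimator errs with probability at least $1/100$ if $r\ge100(R(P)+1)$.*

### 4.3. Limits of Weighting

The next theorem allows any dependence of the weights on $P$ and $r$, and any numerical range.

**Theorem 4.** *Suppose the labels are uniform, $c_3\log n\le r<n$, and $P_{ij}\ge1/4$ for all pairs. Suppose also that*
$$\max_i\sum_jw_{ij}\le\frac{r^2}{c_3\log n}.$$
*If each $W_{ij}$ is any fixed function of $A_{ij}$, then with probability at least $1/10$, $Y^*$ is not the unique optimum of (2).*

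Thus, in this noise range, our weights are optimal up to polylogarithmic factors on every design for which $\kappa_s$ is comparable to the largest row sum of $w$.

Local rules that work for i.i.d. designs can be far from optimal in general.

**Proposition 1.** *Fix $r\ge2$ and take uniform labels. Let $W_{ij}=f(P_{ij})(2A_{ij}-1)$ with $f(1/2)=0<f(1/4)$, as for maximum likelihood weights. There are designs with entries in $\{1/4,1/2\}$, whose measured pairs form an $\Omega(n^{1/4})$-vertex-connected graph, on which $Y^*$ is not optimal for (2) with probability tending to one.*

## 5. Consequences for Specific Designs

**I.i.d. uncertainties.** Let $\phi=\min_{0<|I|\le n/2}w(I,V\setminus I)/|I|$. Since $w_{ij}\le1$, we have $\kappa_s\ge\phi-s$. For i.i.d. entries with $\bar w=\mathbb Ew_{ij}\ge C\log n/n$, Chernoff's bound gives $\phi\ge n\bar w/4$ with high probability. With $K=n/\rho$, condition (5) then follows from $\bar w\gtrsim n\log^5n/K^2$. This is the condition of Chen, Lim and Xu up to logarithms.

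**Local measurements.** Measure the pairs with $|i-j|\le k$, each with $\delta_{ij}=\delta$, where $8\le k\le n$ and $s\le k/4$. Consider a partition as in (1). If some window of $k$ consecutive nodes has at least $k/8$ nodes in each of $I$ and $J$, then $w(I,J)\ge\delta^2k^2/64$. Otherwise one fixed side has at least $5k/8$ nodes in every window. In both cases the ratio in (1) is at least $k\delta^2/16$.

For uniform labels, $\delta\le1/2$ and $c_3\log n\le r<n$, the best weighted program therefore has threshold $k\delta^2\approx r^2$. The statistical threshold is $k\delta^2\approx r$. Both hold up to logarithms.

**Arbitrary graphs.** Measure the edges of a $k$-vertex-connected graph, each with $\delta_{ij}\ge\delta$. After deleting fewer than $s\le k/2$ nodes, every cut still has at least $k/2$ edges. Hence $\kappa_s\ge k\delta^2/(2s)$.

**Corollary 2.** *On every such graph, with i.i.d. labels satisfying $\min_a\pi_a\ge1/\rho$, recovery with probability $1-n^{-10}$ is possible if $k\delta^2\ge C\rho^2\log^8n$. Program (2) achieves it in polynomial time if $k\delta^2\ge C\rho^3\log^9n$.*

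The exponent $2$ is optimal. Take two cliques of size $n/2>k$ joined by a matching of $k$ edges, with $\delta_{ij}=\delta$ on all edges and $r\le n$ uniform labels. Theorem 3 applies whenever $k\delta^2\le r^2/2000$.

This graph also shows why some assumption on the labels is needed. If all endpoints of the matching have label $1$, then labels $2$ and $3$ can be exchanged in one clique.

## 6. Conclusion

For random labels, a mixed vertex and edge connectivity governs clustering on arbitrary designs, up to logarithmic factors. A weighted semidefinite program can exploit this connectivity when its weights depend on the whole design.

We have not optimized the logarithms, and we have not proved that $\rho^3$ is necessary for efficient recovery in Corollary 2. Nor do we claim that (5) is necessary on each individual design. Finding the computational threshold of highly irregular designs remains open.

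## 7. Proofs

Below, "w.h.p." means with probability at least $1-n^{-c}$, where $c$ can be made as large as needed by increasing the universal constants. We take union bounds over polynomially many events without comment.

We use Chernoff's bound in the following form. Consider a sum of independent variables in $[0,b]$, and let $\mu\ge Cb\ell$. If its mean is $\mu$, it lies in $[\mu/2,2\mu]$ w.h.p. If its mean is at most $\mu$, it is at most $2\mu$ w.h.p.

We also use two results of Tropp (2012) on sums of independent symmetric matrices $X_k$ of dimension at most $n$.

- *Matrix Chernoff.* If $0\preceq X_k\preceq bI$ and $\sum\mathbb EX_k\succeq\mu I$, then $\sum X_k\succeq\mu I/2$ with probability at least $1-ne^{-\mu/(8b)}$.
- *Matrix Bernstein.* If $\mathbb EX_k=0$, $\|X_k\|\le b$ and $\|\sum\mathbb EX_k^2\|\le v$, then $\|\sum X_k\|\le C(\sqrt{v\ell}+b\ell)$ w.h.p.

### 7.1. Proof of Theorem 1

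From now on, $s$ and $\theta$ are as in Section 3.1. By monotonicity, (5) implies $\kappa_s\ge\theta$. In particular, $n$ exceeds a large constant.

Some notation is needed for a merging stage. Let $e(v,X)$ be the total weight of the edges at $v$ that have an endpoint in the cell $X$. It equals $d_v$ if $v\in X$, and $\omega(v,X)$ otherwise. A graph with cells has *gap at least $\beta$* if every function $f$ that is constant on cells satisfies
$$\mathcal E(f):=\sum_{u<v}\omega_{uv}(f_u-f_v)^2\ge\beta\min_c\sum_Xd(X)(f_X-c)^2.$$

The proof rests on three lemmas. The first is deterministic.

**Lemma 1.** *Let $\theta\ge32s$. If $\kappa_s\ge\theta$, the construction does not abort. Whenever it does not abort, it takes polynomial time and ends after $T<n$ stages with $U_T=V$. Every merging stage then satisfies the following.*

*(a) Each cell lies in one block, each edge joins a tail to a head in different cells, and $\omega_{uv}\le w_{uv}$.*

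*(b) Each cell has $d(X)\ge\theta/32$. Large cells have $d(X)\ge m\theta$, and all other cells are single nodes.*

*(c) We have $e(v,X)\le d(X)/m$ unless $X=\{v\}$.*

*(d) The gap is at least $\gamma$.*

The second lemma shows that each cluster inherits this structure. A *bundle* is a nonempty intersection of a cell with a true cluster. For a bundle $x$, let $a(x)$ be its label and let $\omega(x,b)$ be the weight of its edges to cluster $b$. Put
$$h_x=\pi_{a(x)}d(x),\qquad h=\frac{\theta}{32\rho}.$$

**Lemma 2.** *Let $\theta\ge32s$, and suppose the construction does not abort. Then w.h.p. over the labels, every cell with more than one node contains all labels. In each attachment stage, $v$ has $w$-weight at least $8h$ to each cluster within $M$. In each merging stage, all bundles $x$ and labels $b$ satisfy*
$$d(x)\ge\theta/32,\qquad \tfrac18\pi_bd(x)\le\omega(x,b)\le8\pi_bd(x),\tag{7}$$
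*and every function $f$ on the bundles of one cluster satisfies*
$$\sum_{x<y}\omega(x,y)(f_x-f_y)^2\ge\gamma'\min_c\sum_xh_x(f_x-c)^2.\tag{8}$$

The third lemma says that a stage enforces the correct answer on $U_t$, provided that the answer inside its cells is already nearly correct. For feasible $Y$, let $\Delta_t$ be the largest value of $|Y_{uv}-Y^*_{uv}|$ over $u,v\in U_t$. Let $\eta_t$ be the largest value over pairs in a common cell of stage $t$.

**Lemma 3.** *Let $\theta=c_0'\rho^2\ell^5$, and suppose the construction does not abort. Then w.h.p., for all stages $t$ and all feasible $Y$,*
$$\langle W^{(t)},Y^*-Y\rangle\ge\frac{\Delta_t}{2n^2}-n^7\eta_t.$$

The lemmas are proved in Sections 7.1.1–7.1.3. We first derive the theorem from them.

By Lemma 1, the construction succeeds for the $\rho$ in (5). The value actually used is therefore at least as large, and still satisfies $\pi_a\ge1/\rho$. We apply the lemmas with that value.

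A cell with more than one node lies in a block formed at an earlier stage $j$, and that block is contained in $U_j$. Hence $\eta_t\le\sum_{j<t}\Delta_j$. Summing Lemma 3 according to (4) gives
$$\langle W,Y^*-Y\rangle\ge\sum_{t=1}^Tn^{-10t}\Delta_t\Big(\frac1{2n^2}-n^7\sum_{j\ge1}n^{-10j}\Big)\ge n^{-10T-3}\Delta_T.$$
Since $T<n$ and $U_T=V$, this proves (6).

In the off-diagonal coordinates, the feasible set is bounded and contains a ball of constant radius around the point with all entries $1/2$. The ellipsoid method (Grötschel et al., 1988) therefore finds, in polynomial time, a feasible point whose value is within $n^{-10n}/4$ of the optimum. By (6), rounding its entries gives $Y^*$. ∎

#### 7.1.1. Proof of Lemma 1

*The flows exist.* Every row sum of $w$ is at least $\kappa_s\ge\theta$. This passes the initial test and gives the flows for singletons.

For any other block in a merging stage, both $M$ and $V\setminus M$ have at least $s$ nodes. By the max-flow min-cut theorem, the largest possible total is
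$$\min_{S\subseteq V}\ \Big\{\theta|S|+w\big(M\setminus S,\ (V\setminus M)\setminus S\big)\Big\}.$$
If $|S|\ge s$, the expression is at least $s\theta$. Otherwise both sets have at least $s-|S|$ nodes, so (1) makes the second term at least $\theta(s-|S|)$. The required flow exists.

*Some edges survive.* Suppose there are $N_1$ singleton blocks and $N_2$ other blocks. The total edge weight after step 2 is $\Omega\ge(N_1+sN_2)\theta/4$.

Each application of (R2) multiplies the degree of a large cell by at most $1-1/m$, and it occurs only while that degree lies in $[m\theta,n^2]$. So each block produces at most $2m\ell$ hubs. Rule (R1) acts on each cell at most once. It therefore removes weight at most
$$N_1\theta/32+N_2(m\theta+2m\ell\theta)\le(N_1+sN_2)\theta/32\le\Omega/8.$$

Charge each cut in (R3) to the edge endpoints on its side of smaller volume, at rate $2\sqrt\gamma$ per unit weight. Each charge at least halves the volume of that endpoint's component, and no rule increases this volume. When (R3) applies, the volume lies in $[1,n^2]$. An endpoint is thus charged at most $4\ell$ times, and (R3) removes at most $2\sqrt\gamma\cdot4\ell\cdot2\Omega=\Omega/2$. So an edge remains.

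Each rule deletes an edge or creates a hub, so pruning takes polynomial time.

*Properties (a)–(d).* Properties (a), (b) and (d) follow from the construction and the fact that no rule applies at the end. For (c), there are three cases.

- If $X$ is large and $v\in X$, use that (R2) does not apply.
- If $X$ is large and $v\notin X$, then $\omega(v,X)\le\theta\le d(X)/m$. Indeed, a tail has degree at most $\theta$, and a head receives at most $\theta$ from any one block.
- If $X$ is a single node other than $v$, then $\omega(v,X)\le1\le\theta/(32m)$.

*Each stage makes progress.* A hub has degree above $\theta$, so it is a head and receives edges from at least two blocks. Tails always belong to main cells. Thus the chosen component contains at least two main cells, whether or not it contains a hub.

If one of them is large, the new block has at least $s$ nodes. Otherwise all cells are single nodes. Any head then has at least $\theta/32\ge s$ neighbors, all of which join the new block.

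In an attachment stage, $|M|>n-s\ge s$ and all other blocks are singletons. So every stage preserves the allowed block sizes and reduces the number of blocks. The new block always lies in $U_t$, which gives $U_T=V$. ∎

#### 7.1.2. Proof of Lemma 2

All cells and edge weights are determined by $P$, so they are independent of the labels. In an attachment stage, $w(v,M)\ge\theta-s\ge\theta/2$, and the claims follow from Chernoff's bound. Consider now a merging stage.

*Degrees.* For a single-node cell, (7) follows from Chernoff's bound over the labels of its neighbors.

For a large cell $X$, property (c) shows that its bundle $x$ with label $a$ has $d(x)$ within a factor $2$ of $\pi_ad(X)$ w.h.p. In particular, this bundle exists and $d(x)\ge\theta/32$.

To estimate $\omega(x,b)$, first reveal the labels outside $X$. By (c), w.h.p. $\omega(X,b)$ is within a factor $2$ of $\pi_bd(X)$. Also, each $u\in X$ has $\omega(u,b)\le2\pi_bd(X)/m$ w.h.p., because edge weights are at most $1$ and $\pi_bd(X)/m\ge\theta/\rho$. Now reveal the labels in $X$. Chernoff's bound shows that $\omega(x,b)$ is within a factor $4$ of $\pi_a\pi_bd(X)$. This proves (7).

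*Sampling one side.* For (8) we use the following claim. Take a bipartite graph with cells of positive degree, no edges inside cells, and gap at least $\beta\le1$. Let $H$ be one side. Designate some single-node cells in $H$ as *free*, and call all other cells *anchored*.

> **Claim.** Suppose $e(v,X)\le d(X)/\mu$ for all $v\in H$ and all anchored $X$. Keep each node of $H$ independently with probability $p$, where $p\mu\beta\ge C\ell$. Then w.h.p. each anchored cell has new degree $d'(X)\in[pd(X)/2,\,2pd(X)]$, and the new graph has gap at least $\beta/14$.

Let $\xi_v$ indicate that $v$ is kept. Since $d'(X)=\sum_{v\in H}\xi_ve(v,X)$, the degree bound follows from Chernoff's bound.

For a function $f$ on the anchored cells and $v\in H$, define
$$q_v(f)=\sum_u\omega_{uv}(f_u-f_v)^2,$$
minimized over the value $f_v$ if $v$ is free. All neighbors of $v$ lie in anchored cells, so this is a well-defined positive semidefinite form. Write $|f|_d^2=\sum_{X\text{ anchored}}d(X)f_X^2$.

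The hypothesis gives $q_v(f)\le(2/\mu)|f|_d^2$. To see this, take $f_v=0$ when $v$ is free, and use $(f_u-f_v)^2\le2f_u^2+2f_v^2$ otherwise.

The sum $\sum_vq_v(f)$ is the energy of an extension of $f$ to all cells. On the subspace $\sum_{X\text{ anchored}}d(X)f_X=0$, it is therefore at least $\beta|f|_d^2$. Matrix Chernoff on this subspace gives, w.h.p. and for all such $f$,
$$\sum_v\xi_vq_v(f)\ge\frac{p\beta}2|f|_d^2\ge\frac\beta4\sum_{X\text{ anchored}}d'(X)f_X^2.$$

Now take any function $f$ on the cells of the new graph, shifted so that its anchored part lies in this subspace. Its energy $\mathcal E'(f)$ is at least the left side above. Applying $f_v^2\le2(f_v-f_u)^2+2f_u^2$ along each edge at a kept free node gives
$$\sum_{v\text{ free, kept}}d_vf_v^2\le2\mathcal E'(f)+2\sum_{X\text{ anchored}}d'(X)f_X^2.$$
Together these yield $\sum_Xd'(X)f_X^2\le(2+12/\beta)\mathcal E'(f)\le14\,\mathcal E'(f)/\beta$, which proves the claim.

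*Sampling both sides.* Fix a label $a$ and put $p=\pi_a$. First keep the heads with label $a$, taking all single-node head cells to be free. By (c), the claim applies with $\mu=m$ and $\beta=\gamma$.

Next keep the tails with label $a$, taking all single-node tail cells to be free. We check the hypothesis of the claim for a tail $v$ after the first sampling.

- A surviving single-node head cell has kept all its edges, so (c) still holds for it.
- For a large cell $X$, the new value of $e(v,X)$ is a sum of independent terms in $[0,1]$. Its mean is at most $pd(X)/m$, and $pd(X)/m\ge\theta/\rho$. So w.h.p. it is at most $2pd(X)/m\le4d'(X)/m$.

The claim thus applies again, with $\mu=m/4$ and $\beta=\gamma/14$. In both applications, $p\mu\beta\ge C\ell$ by the choice of $m$.

The resulting graph is the graph on the bundles of cluster $a$, and its gap is at least $\gamma/196$. By (7), its degrees are at least $h_x/8$. Since $8\cdot196<1600$, this proves (8). ∎

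#### 7.1.3. Proof of Lemma 3

Fix labels for which Lemma 2 holds, and fix a stage. Choose one representative node in each bundle. Let $\bar Y$ and $\bar Y^*$ be the submatrices of $Y$ and $Y^*$ on the representatives. Put
$$G=\bar Y-\bar Y^*,\qquad \bar W_{xy}=\sum_{u\in x,\,v\in y}W^{(t)}_{uv}.$$
We first show that w.h.p., for all feasible $Y$,
$$-\langle\bar W,G\rangle\ge n^{-2}\max\{|G_{xy}|:x,y\text{ in different cells}\}.\tag{9}$$

*Attachment stages.* By Lemma 2 and Hoeffding's inequality, w.h.p. $\bar W_{xv}\ge1$ for the bundle $x\subseteq M$ with the label of $v$, and $\bar W_{xv}\le-1$ for the other bundles of $M$. Since $0\le\bar Y_{xv}\le1$, this gives (9).

*Merging stages: concentration.* We have $\mathbb EZ_{uv}=\omega_{uv}Y^*_{uv}$. Because $\omega_{uv}\le\delta_{uv}^2$, we also have $|Z_{uv}-\mathbb EZ_{uv}|\le1$ and $\operatorname{Var}Z_{uv}\le\omega_{uv}$.

Let $N=\bar W-\mathbb E\bar W$, and let $N_{xb}$ be the sum of $N_{xy}$ over the bundles $y$ of cluster $b$. Let $D_b$ be the total degree of cluster $b$. Summing (7) over $x$ gives $\pi_b/8\le D_b/D\le8\pi_b$.

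The variance of $N_{xb}$ is at most $8\pi_bd(x)$, and $\pi_bd(x)\ge h\ge C\ell/\tau^2$. Bernstein's inequality gives, w.h.p.,
$$|N_{xb}|\le\frac{\tau}{48}\pi_bd(x)\le\frac\tau6\cdot\frac{d(x)D_b}{D}.\tag{10}$$

The matrix $\tilde N_{xy}=N_{xy}/\sqrt{h_xh_y}$ is a sum of independent matrices, one for each edge, of norm at most $1/h$. Its variance parameter is at most
$$\max_x\sum_y\frac{\omega(x,y)}{h_xh_y}\le\frac\rho h.$$
Since $h=c_0'\rho\ell^5/32$, matrix Bernstein gives, w.h.p.,
$$\|\tilde N\|\le C\big(\sqrt{\rho\ell/h}+\ell/h\big)\le\gamma'/2.\tag{11}$$

*Merging stages: signal against noise.* Write $Y_{uv}=\langle g_u,g_v\rangle$ with unit vectors $g_u$, and let $g_x$ be the vector of the representative of $x$. Let $\bar g_a$ be the mean of $g_x$ over the bundles of cluster $a$, weighted by $d(x)$. Put $z_x=g_x-\bar g_{a(x)}$ and
$$E=\sum_xh_x|z_x|^2,\qquad F=\sum_{x,y}\frac{d(x)d(y)}{D}|G_{xy}|.$$
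The part of $F$ that comes from pairs in the same cluster is
$$F_{\rm in}=\sum_a\frac{D_a^2}{D}\big(1-|\bar g_a|^2\big)=\sum_x\frac{D_{a(x)}}{D}\,d(x)|z_x|^2\le8E.$$
The entries of $G$ are nonpositive within clusters and nonnegative across clusters. Applying (8) to each coordinate of $g$, we obtain
$$-\langle\mathbb E\bar W,G\rangle=\sum_{\substack{x<y\\a(x)=a(y)}}\omega(x,y)|g_x-g_y|^2+\tau(F-2F_{\rm in})\ge\frac{\gamma'}2E+\tau F.\tag{12}$$

Let $G_{xb}$, $G_{ay}$ and $G_{ab}$ denote degree-weighted averages of $G$ over the indicated clusters. For $x$ in cluster $a$ and $y$ in cluster $b$,
$$G_{xy}=\langle z_x,z_y\rangle+G_{xb}+G_{ay}-G_{ab}.$$
By (11), the first term contributes at most $\gamma'E/2$ to $\langle N,G\rangle$. By (10), each of the other three contributes at most $\tau F/6$. Combining this with (12) gives $-\langle\bar W,G\rangle\ge\tau F/2$. This implies (9), because $D\le n^2$ and $\tau d(x)d(y)\ge2$.

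*From representatives to all nodes.* Write $\Delta=\Delta_t$ and $\eta=\eta_t\le\Delta$. Let $u\ne u'$ be in one bundle, and let $v\in U_t$. The cell of $u$ contains all labels, so it contains a node $v'$ with the label of $v$. Then
$$|Y_{uv}-Y_{u'v}|\le|Y_{uv'}-Y_{u'v'}|+|g_u-g_{u'}|\,|g_v-g_{v'}|\le2\eta+2\sqrt{\eta\Delta}\le4\sqrt{\eta\Delta}.$$
So replacing both indices by their representatives changes an entry of $Y$ by at most $8\sqrt{\eta\Delta}$. It does not change $Y^*$.

The maximum in (9) is therefore at least $\Delta-\eta-8\sqrt{\eta\Delta}$. Since $\|W^{(t)}\|_1\le2n^2$,
$$\langle W^{(t)},Y^*-Y\rangle\ge n^{-2}\big(\Delta-9\sqrt{\eta\Delta}\big)-16n^2\sqrt{\eta\Delta}\ge n^{-2}\Delta-25n^2\sqrt{\eta\Delta}.$$
Finally, $25n^2\sqrt{\eta\Delta}\le\Delta/(2n^2)+313n^6\eta$, and $n\ge313$. ∎

### 7.2. Proof of Theorem 2

Run the construction with $\theta=32s$, for the purpose of analysis only. Lemmas 1 and 2 apply. Put $\lambda=\gamma'h/2$, so that $\lambda\ge C\ell$ when $c_0$ is large.

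*Each cluster has minimum $w$-cut at least $\lambda$.* Consider a cut of one cluster with weight below $\lambda$. We show by induction over the stages that it separates no two nodes of a block.

By the inductive hypothesis, it splits no bundle. In a merging stage, (8) shows that a nonconstant indicator function on the bundles has energy at least $\gamma'h/2=\lambda$. In an attachment stage, separating $v$ from its cluster in $M$ costs at least $8h$. This completes the induction. Since the last block is $V$, the cut is trivial.

In addition, (7) in the first stage shows that any two clusters are joined by weight at least $h/8\ge\lambda$.

*Union bound.* For a cluster matrix $Y\ne Y^*$, let $L(Y)=\sum_{i<j}w_{ij}|Y_{ij}-Y^*_{ij}|$. By Hoeffding's inequality, $Y$ scores at least as well as $Y^*$ with probability at most $e^{-L(Y)/2}$.

We encode $Y$ by two kinds of *pieces*.

- A nonempty intersection of a true cluster with a cluster of $Y$, if it is a proper subset of the true cluster. Its cost is its cut weight inside the true cluster.
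- An unsplit true cluster that shares a cluster of $Y$ with another unsplit true cluster. Its cost is $\lambda$.

The total cost is at most $2L(Y)$.

Choose one node in each cluster of $Y$, inside an unsplit true cluster whenever possible. Tag each piece with the chosen node of its cluster. The set of tagged pieces is nonempty and determines $Y$. Hence
$$\sum_{Y\ne Y^*}e^{-L(Y)/2}\le e^{\Sigma}-1,$$
where $\Sigma$ is the sum of $e^{-\mathrm{cost}/4}$ over all possible tagged pieces.

For integer $j\ge1$, a weighted graph on at most $n$ nodes with minimum cut at least $\lambda$ has at most $n^{2j}$ cuts of weight at most $j\lambda$ (Karger and Stein, 1996). Therefore
$$\Sigma\le nr\Big(e^{-\lambda/4}+\sum_{j\ge1}2n^{2j+2}e^{-j\lambda/4}\Big)\le n^{-12}.$$
This proves the theorem. ∎

### 7.3. Proof of Theorem 3

Suppose two different cluster matrices disagree on pairs of total $w$-weight $L$. The squared Hellinger affinity of their observation laws is $\prod(1-w_{ij})\ge1-L$, where the product is over those pairs. By Le Cam's inequality, the two error probabilities of any estimator sum to at least $(1-L)/2$.

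Now let $\sigma,\sigma'$ be coupled uniform labelings, and let $\mathcal G$ be an event on which their cluster matrices differ. Averaging gives
$$\mathbb P(\text{error})\ge\tfrac14\big(\mathbb P(\mathcal G)-\mathbb E[L\mathbf 1_{\mathcal G}]\big).\tag{13}$$

Put $s_0=\lceil r/20\rceil\le r/2$. By assumption, there is a partition with $|S|\le s_0-1<r/20$ and
$$w(I,J)\le\frac r{100}\min\{|I|,|J|,s_0\}.$$

*Case 1: $|I|\le s_0$.* Some $v\in I$ has $w(v,J)\le r/100$. Its full row sum is at most $r/100+2(s_0-1)\le0.11r$. Obtain $\sigma'$ by changing $\sigma_v$ to a uniformly chosen different label. Then $\mathbb EL\le0.22$.

Let $\mathcal G$ be the event that another node has the old or the new label. Its probability is $1-(1-2/r)^{n-1}\ge1-1/e$, so the bound (13) exceeds $1/100$.

*Case 2: $|I|>s_0$.* Choose $v\in J$ with $w(v,I)\le r/100$. Let $a=\sigma_v$, and let $b$ be a uniformly chosen different label. Obtain $\sigma'$ by exchanging $a$ and $b$ on $I$. This labeling is again uniform.

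Let $\mathcal G$ be the event that neither label occurs in $S$ and at least one occurs in $I$. Then $\mathbb P(\mathcal G)\ge0.9(1-e^{-0.1})>0.085$. On $\mathcal G$ the cluster matrices differ, and they differ only on pairs in $I\times J$ with both labels in $\{a,b\}$. Thus
$$\mathbb E[L\mathbf 1_{\mathcal G}]\le\frac{4w(I,J)}{r^2}+\frac{2w(v,I)}r\le0.04.$$
Again (13) exceeds $1/100$. ∎

### 7.4. Proof of Theorem 4

We start from a feasible matrix that matches the conditional means of $Y^*$, in the spirit of pseudo-calibration (Barak et al., 2019). We then adjust it to the given weights.

*A feasible matrix.* For a pair $e$ and $\alpha\in\{0,1\}$, let $q_e(\alpha)=\mathbb P(Y^*_e=1\mid A_e=\alpha)$. Since $P_e\ge1/4$, Bayes' rule gives $q_e(\alpha)\le3/r$ and $0\le\beta_e:=q_e(1)-q_e(0)\le11\delta_e/r$. We have
$$q_e(A_e)=\frac1r+\beta_e\big(A_e-\mathbb E[A_e\mid\sigma]\big)+\beta_e\delta_e\Big(Y^*_e-\frac1r\Big).$$

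Let $d_{\max}$ be the largest row sum of $w$. By matrix Bernstein conditional on $\sigma$, the second term forms a matrix of norm $O((\sqrt{d_{\max}\ell}+\ell)/r)$ w.h.p. By Chernoff's bound, the third forms a matrix with absolute row sums $O((d_{\max}/r+\ell)/r)$ w.h.p.

For large $c_3$, these two norms sum to at most $1/4$. The matrix with unit diagonal and off-diagonal entries $q_e(A_e)$ then has smallest eigenvalue at least $1/2$.

*The adjustment.* For an index $k=(e,\alpha)$, let $b_k$ be the value of $W_e$ when $A_e=\alpha$. Put $I_k=\mathbf 1\{A_e=\alpha\}$ and $q_k=q_e(\alpha)$. Let $\nu^2=\sum_{b_k>0}b_k^2$ and $\zeta=(r/30)^2$.

For the indices with $b_k<0$, define $t_k$ as follows. If there are at most $\zeta$ of them, put $t_k=1$. Otherwise put $t_k=\min\{1,|b_k|/u\}$, with $u>0$ chosen so that $\sum t_k^2=\zeta$.

Define $\hat Y$ to have unit diagonal and, for $k=(e,A_e)$,
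$$\hat Y_e=\begin{cases}q_k+b_k/(10\nu),&b_k>0,\\ q_k,&b_k=0,\\ (1-t_k)q_k,&b_k<0.\end{cases}$$
The adjustment has Frobenius norm at most $1/5$, and all entries remain nonnegative. So $\hat Y$ is feasible w.h.p. Its off-diagonal entries are below $1$, while $n>r$ forces two nodes to share a label. Hence $\hat Y\ne Y^*$.

Write $\frac12\langle W,\hat Y-Y^*\rangle=G_++G_-$, splitting the terms by the sign of $b_k$. For uniform labels, the pairs $(Y^*_e,A_e)$ are pairwise independent over $e$, so variances add.

*Positive weights.* If $\nu=0$, then $G_+=0$. Otherwise
$$G_+=\frac{\nu}{10}\sum_{b_k>0}\frac{b_k^2}{\nu^2}I_k+\sum_{b_k>0}b_kI_k(q_k-Y^*_e).$$
The first sum lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. The second sum has mean zero and variance at most $\nu^2/r$. Chebyshev's inequality gives $\mathbb P(G_+\ge0)\ge1/7-O(1/r)$.

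*Negative weights.* If all $t_k=1$, then $G_-\ge0$. Otherwise we use that the terms with $t_k=1$ are nonnegative, which gives
$$G_-\ge u\sum_{b_k<0}t_kI_k\big(Y^*_e-(1-t_k)q_k\big).$$
The sum has mean $\sum t_k^2\,\mathbb P(Y^*_e=1,A_e=\alpha)\ge\zeta/(4r)$ and variance at most $\zeta/r$. It is negative with probability at most $16r/\zeta=O(1/r)$.

For large $c_3$, with probability at least $1/10$, the matrix $\hat Y$ is feasible and scores at least as well as $Y^*$. ∎

### 7.5. Proof of Proposition 1

Let $n=3k^4$, and arrange the nodes in a path of $3k^3$ groups of size $k$. Measure all pairs within a group or in consecutive groups, with error probability $1/4$. This graph is $k$-vertex-connected.

Divide the path into $k$ segments of $3k^2$ groups. In each segment, measure one more pair with error probability $1/4$, joining its first and last groups. Independently, each extra pair has equal labels and observation $0$ with probability $1/(4r)$. With probability tending to one, this happens for some pair. Let $a$ be its label.

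Let $e_0,e_1,\dots,e_r$ be orthonormal. Give each node with label $b\ne a$ the vector $e_b$. Give each node with label $a$ in group $j$ the vector $\cos\varphi_j\,e_a+\sin\varphi_j\,e_0$. Here $\varphi_j$ rises linearly from $0$ to $\pi/2$ along the chosen segment, and is constant before and after it. The Gram matrix of these vectors is feasible.

Compared with $Y^*$, the chosen pair gains $f(1/4)$. The only other measured pairs that change join consecutive groups of the segment. They lose at most
$$f(1/4)\,(3k^2-1)\,k^2\cdot\frac12\Big(\frac{\pi}{2(3k^2-1)}\Big)^2<f(1/4).$$
So $Y^*$ is not optimal. ∎
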